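# MSDU: Multiscale Semi-Definite Underestimation with Nearly Optimal Sample Complexity for Quadratic Funnels with Small Basins

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Semi-Definite programming-based Underestimation (SDU) method fits a convex quadratic beneath sampled local minima. Its convergence theorem is asymptotic, and the bound behind it depends on the volumes of individual basins. This paper gives a finite-sample guarantee for a variant, MSDU, which solves the same program on clusters of starting points drawn in random sub-boxes. Suppose that the local minima in the $n$-dimensional unit box lie on or above a convex quadratic whose minimizer is the global minimum, and that a fraction $p$ of the starting points descends onto this quadratic. Suppose also that local search displaces a point by at most $cp^\gamma$ in Euclidean norm, in addition to a separable move of at most that size per coordinate, where $c$ and $\gamma$ are absolute constants. Then $O(n^2p^{-1}\log(2/p)\log(2/\delta))$ local searches locate the global minimum exactly with probability at least $1-\delta$. The minima above the quadratic may have arbitrary heights, and the global minimum may have an arbitrarily small basin. Every algorithm that sees the function only through local searches needs $\Omega(n^2/p)$ of them in the worst case, and no finite budget suffices if displacements of size $p$ are allowed. The upper bound extends to approximate funnels and to polynomial underestimators of fixed degree.**

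*Index Terms*— **Global optimization, semi-definite programming, underestimation, sample complexity, optimal transport.**

## I. Introduction

The energy functions of protein docking have very many local minima, whose heights tend to follow a funnel. Underestimation methods use this trend to predict a global minimum that they have not sampled. They run a local search from many starting points, fit a convex function beneath the resulting minima, and minimize the fit. The Convex Global Underestimator of Phillips et al. [2] uses diagonal quadratics. The SDU method of Paschalidis, Shen, Vakili and Vajda [1] uses all convex quadratics, which leads to a semi-definite program (see also Marcia et al. [3]). Later versions treat rigid-body motions [4] and convex polynomials [5].

The main guarantee for SDU is [1, Theorem V.2]. It assumes that the function is continuously differentiable, that the extreme points of the convex hull of its epigraph lie on a quadratic with the same minimizer, and that at least $(n+1)(n+2)/2$ of them are local minima. It states that the prediction is exact with probability tending to one. The proof waits until each of $(n+1)(n+2)/2$ specified minima has been sampled. The resulting bound is informative only when the sample size reaches the inverse volume of a basin. This is typically exponential in $n$, and it is also the cost of plain multistart when the basins have comparable volumes.

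Other guarantees do not settle how many local searches a funnel requires. Azar et al. [6] fit a convex surrogate to function values and obtain a polynomial rate of approximation. They need Lipschitz and Hölder-type error bounds, and the convex envelope must lie in or near the fitting class. Lauga et al. [7] prove that proximal basin hopping converges with high probability once the sample size exceeds a path-dependent threshold.

The question is also related to list-decodable regression, where only a fraction $p$ of the data fits the model. From independent samples, the algorithms of [8], [9] take time $n^{\mathrm{poly}(1/p)}$, and there is a statistical query lower bound of the same form for Gaussian data with two-sided errors [10]. Local list decoders such as [11] instead query collinear points. A local search does not provide these, since it moves the point it is given.

We show that the cost is governed by the total volume $p$ of the starting points that descend onto the funnel, provided the basins are small. The method, Multiscale SDU (MSDU), keeps the program of [1]. Every sampled starting point is still uniform in the search box, but the points are drawn in clusters, each confined to a random sub-box of random size. The results are as follows.

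1. Suppose the local minima lie on or above a convex quadratic with the correct minimizer, and local search displaces points by at most $cp^\gamma$ in the sense of Assumption C. Then $O(n^2p^{-1}\log(2/p))$ local searches and $O(1/p)$ semi-definite programs find the global minimum with constant probability. Repetition reduces the failure probability geometrically (Theorem V.4). No smoothness is needed.
2. Under the same assumptions every algorithm needs $\Omega(n^2/p)$ local searches, and the exponent $\gamma$ cannot be smaller than one (Theorem VI.1).
3. A single fit to independent uniform starting points, as analyzed in [1], can converge to a wrong prediction when $p=1/4$, however small the basins are (Theorem IV.1).

To our knowledge, the first result is the first bound for an underestimation method that is polynomial in $n$ and $1/p$ for an arbitrary arrangement of the minima above the funnel. A factor $\log(2/p)$ separates it from the lower bound. The proof gives a small $c$ and a large $\gamma$, and we make no claim about practical performance.

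The proof shows that any set of volume $p$ looks nearly uniform, in Wasserstein distance, inside a typical sub-box at one of $O(\log(2/p))$ scales, whatever the dimension. In such a sub-box the minima above the funnel cannot tilt the fit. Several ingredients have precedents. Adding up entropy over dyadic scales is used by Hochman [12], summing squared Wasserstein coefficients over cubes by Tolsa [13], and dimension-free decompositions by entropy and transport by Austin [14]. Hayakawa et al. [15] use moment inequalities for polynomials to obtain positive cubature from random points, which is dual to our argument within one cluster. The schedule of cluster sizes is Levin's work investment strategy (see Goldreich [16]).

Sec. II states the assumptions and Sec. III describes MSDU. Sec. IV examines independent starting points. The convergence theorem is proved in Sec. V and the lower bounds in Sec. VI. Sec. VII concludes.

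**Notational Conventions:** Vectors are boldface, a prime denotes transposition, and $\mathbf e_1$ is the first unit vector. We write $\|\cdot\|$ for the Euclidean norm, also of the array $\nabla^kq$ of all $n^k$ partial derivatives of order $k$. For a random variable, $\|\cdot\|_{L^s}$ is its $L^s$ norm. The restriction of a measure $\nu$ to a set $\mathscr C$, normalized to have mass one, is $\nu_{\mathscr C}$. Relative entropy is $H(\cdot|\cdot)$, in natural logarithms. The distance $W_2(\nu,\mu)$ is the minimum of $(\mathbf E\|\mathbf X-\mathbf V\|^2)^{1/2}$ over couplings of $\mathbf X\sim\mu$ and $\mathbf V\sim\nu$.

## II. Preliminaries and Background

### A. Funnels and local search

The search region is a box, which we rescale to $\mathscr B=[0,1]^n$, with uniform measure $\mu$. The function $f:\mathscr B\to\mathbb R$ is Borel and has a unique global minimizer $\boldsymbol\phi^*$. A *local search* is a Borel map $L$ from $\mathscr B$ to the local minimizers of $f$ such that $f(L(\mathbf x))\le f(\mathbf x)$. In particular, $L(\boldsymbol\phi^*)=\boldsymbol\phi^*$. The *basin* of a local minimizer is its preimage under $L$.

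Fix a degree $d\ge2$. Let $\mathscr P$ be the space of polynomials of degree at most $d$, and let $D=\binom{n+d}{d}$ be its dimension. Let $\mathscr U\subseteq\mathscr P$ be a closed family of polynomials that are convex on $\mathscr B$. The case of SDU is $d=2$, with $\mathscr U$ the convex quadratics. Unless stated otherwise, constants depend only on $d$.

**Assumption B** *(parameters $p\in(0,1]$ and $\epsilon\ge0$). There is $\tilde U\in\mathscr U$, with a unique minimizer $\tilde{\boldsymbol\phi}$ over $\mathscr B$, such that* (i) *$f(L(\mathbf x))\ge\tilde U(L(\mathbf x))$ for all $\mathbf x\in\mathscr B$, and* (ii) *the contact set*
$$\mathscr S=\{\mathbf x\in\mathscr B\mid f(L(\mathbf x))\le\tilde U(L(\mathbf x))+\epsilon\}$$
*satisfies $\mu(\mathscr S)\ge p$.*

We call the funnel *exact* if $\epsilon=0$ and $\tilde{\boldsymbol\phi}=\boldsymbol\phi^*$. Nothing is assumed about the shape of $\mathscr S$.

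**Assumption C** *(parameter $r\ge0$). There are Borel functions $\psi_1,\dots,\psi_n$ and $\mathbf u$ such that*
$$L(\mathbf x)=(\psi_1(x_1),\dots,\psi_n(x_n))+\mathbf u(\mathbf x),\qquad |\psi_i(t)-t|\le r,\qquad\|\mathbf u(\mathbf x)\|\le r$$
*for all $\mathbf x\in\mathscr B$, $t\in[0,1]$ and $i=1,\dots,n$.*

This holds if $\|L(\mathbf x)-\mathbf x\|\le r$ everywhere. It also holds for rounding to a grid of spacing $2r$, although the displacement can then be $r\sqrt n$.

### B. Relation to the hypotheses of SDU

On a box, Assumption A of [1] implies $f\ge\tilde U$, with equality at the extreme points. The hypotheses of [1, Theorem V.2] therefore describe an exact funnel, provided the minima used there have basins of positive volume, as that proof requires. Assumption C is additional. It is used only for the finite-sample bounds.

There is a reason to impose (i) only at local minima. Suppose $f$ is differentiable and an interior local minimizer gives an extreme point of the convex hull of the epigraph. Then $f$ has an affine minorant touching it there. The slope of this minorant is zero, so the point is a global minimizer. Thus, under Assumption A of [1], all other local minima that are extreme points lie on the boundary of $\mathscr B$.

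### C. Grid landscapes

The following family supplies our examples. Divide $\mathscr B$ into $m^n$ equal cubes, and let $\mathscr G$ be the set of their centers. Given $v:\mathscr G\to\mathbb R$ and $V>\max v$, define on the cube with center $\mathbf z$
$$f(\mathbf x)=v(\mathbf z)+2m\,(V-v(\mathbf z))\max_i|x_i-z_i|,\qquad L(\mathbf x)=\mathbf z,\tag{1}$$
breaking ties in $L$ coordinatewise. Then $f$ is continuous, its local minimizers are the points of $\mathscr G$, and Assumption C holds with $r=1/(2m)$.

Suppose that $v\ge\tilde U$, with equality at a fraction $p$ of the grid points, one of which is the minimizer of $\tilde U$. The funnel is then exact. Every basin has volume $m^{-n}$, so both multistart and the bound in [1, eq. (22)] require at least of order $m^n$ samples. For $d=2$, Theorem V.4 requires $O(n^2p^{-1}\log(2/p))$ once $m$ exceeds a threshold depending only on $p$.

## III. MSDU: Multiscale Semi-Definite Underestimation

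### A. The underestimator

Given local minima $\boldsymbol\phi^1,\dots,\boldsymbol\phi^K$, listed with repetitions, we solve
$$\begin{array}{ll}\min&\sum_{i=1}^K\big(f(\boldsymbol\phi^i)-U(\boldsymbol\phi^i)\big)\\ \text{s.t.}&U(\boldsymbol\phi^i)\le f(\boldsymbol\phi^i),\quad i=1,\dots,K,\\ &U\in\mathscr U.\end{array}\tag{2}$$
For convex quadratics this is the semi-definite program [1, eq. (4)]. It is also semi-definite when $\mathscr U$ consists of the polynomials whose Hessian form is a sum of squares. As in [1], a minimizer of the optimal $U$ over $\mathscr B$ is called a *predictive conformation*.

### B. Sampling

Let $\mathscr D_j$ be the partition of $\mathscr B$ into $2^{jn}$ dyadic cubes of side $2^{-j}$, which we call the *cells of depth $j$*. A *cluster of size $K$* is drawn in three steps. Choose $j$ uniformly from $\{0,\dots,J-1\}$, choose a cell uniformly from $\mathscr D_j$, and draw $K$ independent uniform points in that cell.

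The contact set may be dense in a few cells or sparse in many. We therefore use many small clusters as well as a few large ones. With constants $\gamma_0$ and $\kappa$ fixed in Sec. V, set
$$J=1+\lfloor\gamma_0\log_2(1/p)\rfloor,\qquad I=3+\lfloor\log_2(1/p)\rfloor,$$
$$K_k=2\kappa D\,2^k,\qquad N_k=\left\lceil\frac{8}{2^kp}\right\rceil,\qquad k=1,\dots,I.\tag{3}$$

### C. The MSDU algorithm

The algorithm is given in Fig. 1. Its inputs are $p$ and a number of rounds $R$.

> 1. **Sampling:** In each of $R$ rounds, and for each $k=1,\dots,I$, draw $N_k$ clusters of size $K_k$. All clusters are independent. Apply $L$ to every point.
> 2. **Underestimation:** Solve (2) separately for each cluster. Skip a cluster if the minimum is not attained.
> 3. **Prediction:** For each underestimator, compute a minimizer $\boldsymbol\phi^P$ over the whole of $\mathscr B$, and then $L(\boldsymbol\phi^P)$.
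> 4. **Selection:** Output the lowest local minimum obtained in Step 3.

Fig. 1. The MSDU algorithm.

Since $4/p<2^I\le8/p$, we have $N_k\le16/(2^kp)$. One round therefore solves at most $16/p$ programs, and its number of local searches is at most
$$\sum_{k=1}^IN_k(K_k+1)\le\frac{32\kappa DI+16}{p}=O\Big(\frac Dp\log\frac2p\Big).\tag{4}$$

## IV. The importance of the sampling scheme

Minima above the funnel leave $\tilde U$ feasible in (2), but they change the objective. The argument of [1, Proposition V.1] does not address this effect, since it relies on $\tilde U$ having zero cost. We show that more independent samples need not remove it.

Let $d=2$ and let $m$ be a multiple of four. Choose $\boldsymbol\phi^*\in\mathscr G$ with first coordinate $\frac14-\frac1{2m}$, and put
$$\tilde U(\boldsymbol\phi)=\|\boldsymbol\phi-\boldsymbol\phi^*\|^2,\qquad U^\dagger(\boldsymbol\phi)=\tilde U(\boldsymbol\phi)+\tfrac14\big(\phi_1-\tfrac14\big).$$
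The landscape (1) with $v=\max\{\tilde U,U^\dagger\}$ is an exact funnel with $p=1/4$. Both quadratics are feasible for every sample.

The quadrature rule with nodes $\frac14,\frac12,1$ and weights $\frac49,\frac13,\frac29$ is exact for quadratics on $[0,1]$. Hence, by continuity, for large $m$ there are positive weights at $\frac14+\frac1{2m}$, $\frac12+\frac1{2m}$ and $1-\frac1{2m}$ that reproduce the average of every quadratic over the one-dimensional grid. Let $\mathscr T$ consist of the points of $\mathscr G$ having one of these three first coordinates. Using uniform weights in the other coordinates, we obtain strictly positive weights on $\mathscr T$ that reproduce averages of quadratics over $\mathscr G$.

No nonzero quadratic vanishes on $\mathscr T$, so the evaluations at these points span the dual of $\mathscr P$. Every linear functional sufficiently close to the grid average is therefore also a strictly positive combination of them. Now draw $K$ independent uniform starting points. With probability tending to one, all of $\mathscr T$ is sampled and the sample average is such a combination.

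On this event, let $U$ be feasible with cost at most that of $U^\dagger$. Then $U-U^\dagger$ is nonpositive on $\mathscr T$, because $f=U^\dagger$ there, and it has a nonnegative sample average. It must vanish on $\mathscr T$, so $U=U^\dagger$. The same reasoning applies if repeated minima are discarded. We have proved the following.

**Theorem IV.1** *Let $\mathscr U$ be the convex quadratics. For every $n$ and every $r>0$ there is a continuous exact funnel, satisfying Assumptions B and C with $p=1/4$, on which the predictive conformation obtained from $K$ independent uniform starting points equals $\boldsymbol\phi^*-\mathbf e_1/8$ with probability tending to one as $K\to\infty$.*

This landscape does not satisfy Assumption A of [1]. The theorem shows that the sampling scheme analyzed there does not extend to Assumption B.

## V. On MSDU's Convergence

Throughout this section, let $\nu=\mu_{\mathscr S}$. For $\mathscr C\in\mathscr D_j$ define
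$$h(\mathscr C)=\mu_{\mathscr C}(\mathscr S),\qquad w(\mathscr C)=2^jW_2(\nu_{\mathscr C},\mu_{\mathscr C}).$$
Thus $h$ is the fraction of the cell occupied by the contact set, and $w$ measures how unevenly that set is spread. Cells with $h=0$ are omitted wherever $w$ or $\nu_{\mathscr C}$ appears.

### A. Three known inequalities

*Transport.* Talagrand's inequality [17] states that $W_2^2(\sigma,\Gamma)\le2H(\sigma|\Gamma)$ for the standard Gaussian measure $\Gamma$ on $\mathbb R^n$ and any probability measure $\sigma$. Applying the normal distribution function to each coordinate gives a $(2\pi)^{-1/2}$-Lipschitz bijection onto $(0,1)^n$ that sends $\Gamma$ to $\mu$. After scaling, every probability measure $\sigma$ on a cell $\mathscr A\in\mathscr D_i$ satisfies
$$W_2^2(\sigma,\mu_{\mathscr A})\le\pi^{-1}4^{-i}H(\sigma|\mu_{\mathscr A}).\tag{5}$$

*Moments of polynomials.* Let $\mathbf X$ be uniform on $[0,1]^n$. There is $M\ge1$, depending on $d$ but not on $n$, such that $\|g(\mathbf X)\|_{L^2}\le M\|g(\mathbf X)\|_{L^1}$ for all $g\in\mathscr P$ (Bourgain [18], Carbery and Wright [19]). Put $a=1/(4M)$. If $g(\mathbf X)$ has mean zero and variance one, then
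$$2a\le\mathbf E\max\{g(\mathbf X),0\}\le a+\mathbf P[g(\mathbf X)\ge a]^{1/2}$$
by the Cauchy–Schwarz inequality. Hence
$$\mathbf P[g(\mathbf X)\ge a]\ge a^2.\tag{6}$$

*Random nets.* The sets $\{g>0\}$, $g\in\mathscr P$, have Vapnik–Chervonenkis dimension at most $D$. The net theorem [20], [21] gives an absolute constant $C_0$ with the following property. For $s,\beta\in(0,1)$ and any distribution on $\mathbb R^n$, a sample of
$$N\ge C_0s^{-1}\big(D\ln(2/s)+\ln(1/\beta)\big)\tag{7}$$
independent points meets, with probability at least $1-\beta$, every such set of probability at least $s$.

### B. The contact set at many scales

The first lemma bounds the total unevenness over all scales, independently of the dimension.

**Lemma V.1** *For every Borel set $\mathscr S\subseteq\mathscr B$ of positive volume,*
$$\sum_{j\ge0}\sum_{\mathscr C\in\mathscr D_j}\nu(\mathscr C)\,w(\mathscr C)^2\le\frac4\pi\ln\frac1{\mu(\mathscr S)}.$$

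*Proof:* Let $\nu^i$ be the measure that gives each cell of depth $i$ the same mass as $\nu$ and is uniform inside it. Its density $g_i$ satisfies $g_0=1$ and $g_i\le1/\mu(\mathscr S)$. For $\mathscr A\in\mathscr D_i$ put $\Delta(\mathscr A)=H(\nu^{i+1}_{\mathscr A}|\mu_{\mathscr A})\ge0$. Then
$$\sum_{\mathscr A\in\mathscr D_i}\nu(\mathscr A)\Delta(\mathscr A)=\int\ln\frac{g_{i+1}}{g_i}\,d\nu.$$
These terms telescope, so
$$\sum_{i\ge0}\sum_{\mathscr A\in\mathscr D_i}\nu(\mathscr A)\Delta(\mathscr A)\le\ln\frac1{\mu(\mathscr S)}.\tag{8}$$

Fix $\mathscr C\in\mathscr D_j$. For $i\ge j$, let $\Delta_i(\mathscr C)=\sum_{\mathscr A\in\mathscr D_i}\nu_{\mathscr C}(\mathscr A)\Delta(\mathscr A)$. The measures $\nu^i_{\mathscr C}$ and $\nu^{i+1}_{\mathscr C}$ give equal mass to each cell of depth $i$, and the first is uniform inside it. Coupling them cell by cell and using (5), we get
$$W_2^2(\nu^i_{\mathscr C},\nu^{i+1}_{\mathscr C})\le\pi^{-1}4^{-i}\Delta_i(\mathscr C).$$
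Moreover, $\nu^j_{\mathscr C}=\mu_{\mathscr C}$ and $W_2(\nu^i_{\mathscr C},\nu_{\mathscr C})\le2^{-i}\sqrt n\to0$. The triangle and Cauchy–Schwarz inequalities give
$$w(\mathscr C)^2\le\frac1\pi\Big(\sum_{i\ge j}2^{j-i}\Delta_i(\mathscr C)^{1/2}\Big)^2\le\frac2\pi\sum_{i\ge j}2^{j-i}\Delta_i(\mathscr C).$$
Multiply by $\nu(\mathscr C)$ and sum over $\mathscr C$ and $j$. Since $\sum_{j\le i}2^{j-i}\le2$, the claim follows from (8). ■

### C. The effect of local search

We next show that a polynomial of the local minimum is close to a polynomial of the starting point. Let $\ell_0,\dots,\ell_d$ be the orthonormal Legendre polynomials on $[0,1]$. For a multi-index $\alpha$, write $\ell_\alpha(\mathbf x)=\prod_i\ell_{\alpha_i}(x_i)$.

For $q\in\mathscr P$ put $G_q(\mathbf y)=\sum_{k=1}^d\|\nabla^kq(\mathbf y)\|$. Taylor's formula gives
$$|q(\mathbf y+\mathbf t)-q(\mathbf y)|\le G_q(\mathbf y)\|\mathbf t\|\qquad\text{for }\|\mathbf t\|\le1.\tag{9}$$

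**Lemma V.2** *There are constants $\rho_0\in(0,1]$ and $A\ge1$ with the following property. Let $\mathbf X$ be uniform on $[0,1]^n$. Let $Z_i=\psi_i(X_i)$ and $\mathbf Y=\mathbf Z+\mathbf u(\mathbf X)$, where $|Z_i-X_i|\le\rho$, $\|\mathbf u\|\le\rho$ and $\rho\le\rho_0$. Then $\mathscr P$ has a basis consisting of $1$ and polynomials $F_\alpha$, $1\le|\alpha|\le d$, such that for every coefficient vector $\mathbf b$ the polynomials $q=\sum_{\alpha\ne0}b_\alpha F_\alpha$ and $\hat q=\sum_{\alpha\ne0}b_\alpha\ell_\alpha$ satisfy*
$$\|G_q(\mathbf Z)\|_{L^2}\le A\|\mathbf b\|,\qquad\|G_{\hat q}(\mathbf X)\|_{L^2}\le A\|\mathbf b\|,\tag{10}$$
$$\|q(\mathbf Y)-\hat q(\mathbf X)\|_{L^2}\le A\rho\|\mathbf b\|.\tag{11}$$

*Proof:* In this proof $C$ denotes constants depending only on $d$. The moments of $Z_i$ up to order $2d$ differ from those of $X_i$ by at most $C\rho$. The coefficients produced by Gram–Schmidt orthonormalization are smooth functions of these moments near their uniform values. For small $\rho_0$, the law of $Z_i$ therefore has orthonormal polynomials $F_{i,0}=1,F_{i,1},\dots,F_{i,d}$ whose coefficients are within $C\rho$ of those of $\ell_0,\dots,\ell_d$.

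In particular, these polynomials and their derivatives are bounded by $C$ on $[-1,2]$, and
$$|F_{i,k}(Z_i)-\ell_k(X_i)|\le C\rho.\tag{12}$$
Put $F_\alpha(\mathbf y)=\prod_iF_{i,\alpha_i}(y_i)$. For $|\alpha|\le d$ these form a basis of $\mathscr P$ that is orthonormal for the law of $\mathbf Z$.

Expanding a univariate polynomial of degree at most $d$ in the $F_{i,k}$ shows that the mean square of its derivative at $Z_i$ is at most $C$ times its variance. Apply this to $q$ with the other coordinates fixed, and then average over them:
$$\mathbf E\,(\partial_iq(\mathbf Z))^2\le C\sum_{\alpha:\,\alpha_i>0}b_\alpha^2.$$
Each $\alpha$ has at most $d$ nonzero entries, so $\mathbf E\|\nabla q(\mathbf Z)\|^2\le Cd\operatorname{Var}q(\mathbf Z)$. This inequality holds for every polynomial in $\mathscr P$. Applying it repeatedly to partial derivatives gives $\mathbf E\|\nabla^kq(\mathbf Z)\|^2\le(Cd)^k\|\mathbf b\|^2$. This proves the first bound in (10). The second is the special case $\mathbf Z=\mathbf X$.

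For (11), let $\xi_\alpha=F_\alpha(\mathbf Z)-\ell_\alpha(\mathbf X)$. Each term is a product of at most $d$ nonconstant factors, so (12) gives $|\xi_\alpha|\le C\rho$. If $\alpha_i>0$, then $\xi_\alpha$ has mean zero conditionally on all coordinates of $\mathbf X$ other than the $i$th. Hence two such variables are orthogonal whenever their multi-indices have different supports. At most $2^d$ multi-indices share a support, so
$$\|q(\mathbf Z)-\hat q(\mathbf X)\|_{L^2}\le C\rho\|\mathbf b\|.$$
Finally, (9) and (10) give $\|q(\mathbf Y)-q(\mathbf Z)\|_{L^2}\le C\rho\|\mathbf b\|$. ■

### D. Recovery from one cluster

Set
$$w_0=\frac{a^3}{32A},\qquad\rho_1=\min\Big\{\rho_0,\frac{a^2}{8A}\Big\}.$$
Call a cell $\mathscr C\in\mathscr D_j$ *good* if
$$h(\mathscr C)>0,\qquad w(\mathscr C)\le w_0,\qquad2^jr\le\rho_1\sqrt{h(\mathscr C)}.$$

**Proposition V.3** *There are an integer constant $\kappa\ge1$ and a constant $\kappa_1$ with the following property. Suppose Assumptions B and C hold. Let $\mathscr C\in\mathscr D_j$ be good, put $h=h(\mathscr C)$, and apply $L$ to $K$ independent uniform points in $\mathscr C$. With probability at least $1-\kappa D/(hK)$, problem (2) has an optimal solution, and every optimal solution $U$ satisfies*
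$$\sup_{\mathscr B}\|\nabla U-\nabla\tilde U\|\le\kappa_1\,\epsilon\,2^{jd}n^{(d-1)/2}.\tag{13}$$
*If $\epsilon=0$, then $U=\tilde U$ on this event.*

*Proof:* Translate and dilate so that $\mathscr C$ becomes the unit cube. Lemma V.2 applies with $\rho=2^jr$ and $\mathbf Y=L(\mathbf X)$, and we use its notation. Note that $A\rho\le a^2\sqrt h/8\le a/8$.

*Step 1: the contact minima reach the positive side of every polynomial.* Let $\|\mathbf b\|=1$, so that $\hat q(\mathbf X)$ has mean zero and variance one. Couple $\mathbf X\sim\mu_{\mathscr C}$ and $\mathbf V\sim\nu_{\mathscr C}$ so that $\mathbf E\|\mathbf X-\mathbf V\|^2\le w_0^2$. By (9), (10), and the Markov and Cauchy–Schwarz inequalities,
$$\mathbf P\big[|\hat q(\mathbf V)-\hat q(\mathbf X)|\ge\tfrac a4\big]\le\mathbf P[\|\mathbf X-\mathbf V\|>1]+\frac4a\,\mathbf E\big[G_{\hat q}(\mathbf X)\|\mathbf X-\mathbf V\|\big]\le w_0^2+\frac{4Aw_0}a\le\frac{a^2}4.$$
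Since $\nu_{\mathscr C}\le\mu_{\mathscr C}/h$, inequality (11) gives
$$\mathbf P\big[|q(L(\mathbf V))-\hat q(\mathbf V)|\ge\tfrac a4\big]\le\frac{16A^2\rho^2}{a^2h}\le\frac{a^2}4.$$
Combining these bounds with (6), we obtain
$$\mathbf P\big[q(L(\mathbf V))>\tfrac a2\big]\ge\frac{a^2}2\qquad\text{whenever }\|\mathbf b\|=1.\tag{14}$$

*Step 2: the same holds for the sample.* Let $t=hK/D$, and let $N$ be the number of starting points in $\mathscr S$. By Chebyshev's inequality, $N\ge tD/2$ except with probability at most $4/t$. Given which starting points lie in $\mathscr S$, those points are independent with law $\nu_{\mathscr C}$.

Apply (7) to their images under $L$, with $s=a^2/2$ and $\beta=1/t$. Its requirement is met by $N\ge tD/2$ once $t$ exceeds a constant $t_0>1$. By (14), the following then holds except with probability at most $5/t$. For every $\mathbf b$, some sampled minimum $\boldsymbol\phi^i$ whose starting point lies in $\mathscr S$ satisfies
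$$q(\boldsymbol\phi^i)\ge\tfrac a2\|\mathbf b\|.\tag{15}$$

*Step 3: the objective is nearly centered.* Let $\mathbf F=(F_\alpha)_{\alpha\ne0}$ and $\bar{\mathbf F}=K^{-1}\sum_i\mathbf F(\boldsymbol\phi^i)$, where the sum is over all samples. By (11),
$$\|\mathbf E\,\mathbf F(\mathbf Y)\|\le A\rho\le a/8,\qquad\mathbf E\,F_\alpha(\mathbf Y)^2\le(1+A\rho)^2\le4.$$
Therefore $\mathbf E\|\bar{\mathbf F}-\mathbf E\,\mathbf F(\mathbf Y)\|^2\le4D/K$. Except with probability at most $256D/(a^2K)\le256/(a^2t)$,
$$\|\bar{\mathbf F}\|\le a/4.\tag{16}$$
Choose an integer $\kappa\ge\max\{t_0,\,5+256/a^2\}$. Then (15) and (16) hold together with probability at least $1-\kappa/t$, this bound being trivial for $t\le\kappa$.

*Step 4: the optimal solutions.* Assume (15) and (16). By Assumption B(i), $\tilde U$ is feasible. Let $U$ be feasible with cost at most that of $\tilde U$, and write $U-\tilde U=b_0+q$. Comparing the costs gives $b_0+\mathbf b'\bar{\mathbf F}\ge0$. At the point supplied by (15), feasibility gives
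$$b_0+q(\boldsymbol\phi^i)\le f(\boldsymbol\phi^i)-\tilde U(\boldsymbol\phi^i)\le\epsilon.$$
Thus
$$-\tfrac a4\|\mathbf b\|\le b_0\le\epsilon-\tfrac a2\|\mathbf b\|,$$
which implies $\|\mathbf b\|\le4\epsilon/a$ and $|b_0|\le\epsilon$. The set of such $U$ is therefore compact and nonempty, so the minimum in (2) is attained. If $\epsilon=0$, this set contains only $\tilde U$.

By (10), some value $\mathbf z$ of $\mathbf Z$ has $G_q(\mathbf z)\le A\|\mathbf b\|$. In the present coordinates, every point of $\mathscr B$ is within $2^{j+1}\sqrt n$ of $\mathbf z$. Taylor's formula bounds $\|\nabla q\|$ on $\mathscr B$ by $(2^{j+1}\sqrt n)^{d-1}A\|\mathbf b\|$. Returning to the original coordinates multiplies gradients by $2^j$. This gives (13) with $\kappa_1=2^{d+1}A/a$. ■

### E. The main theorem

We complete the definition (3) by taking $\kappa$ from Proposition V.3 and $\gamma_0=4/w_0^2$. Put $\gamma=\gamma_0+1/2$ and $c=\rho_1/2$.

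**Theorem V.4** *MSDU with inputs $p$ and $R$ performs $O(RDp^{-1}\log(2/p))$ local searches and solves at most $16R/p$ instances of (2). It has the following guarantees.*

(a) *Suppose Assumptions B and C hold, the funnel is exact, and $r\le cp^\gamma$. With probability at least $1-e^{-R}$, one of the underestimators is $\tilde U$, its predictive conformation is $\boldsymbol\phi^*$, and the output is $\boldsymbol\phi^*$.*

(b) *Suppose Assumptions B and C hold with any $\epsilon\ge0$ and with $r\le cp^\gamma$. Suppose also that $\nabla^2\tilde U\succeq\lambda\mathbf I$ on $\mathscr B$ for some $\lambda>0$. With probability at least $1-e^{-R}$, some predictive conformation satisfies*
$$\|\boldsymbol\phi^P-\tilde{\boldsymbol\phi}\|\le\tau:=\kappa_1\,\frac\epsilon\lambda\,p^{-d\gamma}n^{(d-1)/2}.$$
*On this event the output is $\boldsymbol\phi^*$, provided its basin contains all points of $\mathscr B$ within distance $\tau$ of $\tilde{\boldsymbol\phi}$.*

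(c) *Suppose the funnel is exact, without Assumption C. Suppose $f=\tilde U$ at $D$ local minima that have basins of positive volume and are not all zeros of one nonzero polynomial in $\mathscr P$. Then, for any input $p\in(0,1]$, the event in* (a) *has probability tending to one as $R\to\infty$.*

*Proof:* The counts follow from (4) and the bound on $N_k$.

For (a) and (b), first choose $j$ uniformly from $\{0,\dots,J-1\}$, and choose $\mathscr C\in\mathscr D_j$ with probability $\nu(\mathscr C)$. By Lemma V.1 and the choice of $J$,
$$\mathbf P[w(\mathscr C)>w_0]\le\frac{4\ln(1/p)}{\pi Jw_0^2}\le\frac{\ln2}\pi<\frac14.$$
Also,
$$\nu(\mathscr C)\le\mu(\mathscr C)h(\mathscr C)/p,\tag{17}$$
so $\mathbf P[h(\mathscr C)<p/4]\le1/4$. If $h(\mathscr C)\ge p/4$, then
$$2^jr\le p^{-\gamma_0}cp^\gamma=\tfrac12\rho_1\sqrt p\le\rho_1\sqrt{h(\mathscr C)}.$$
Hence, with probability at least $1/2$, the cell is good and $h(\mathscr C)\ge p/4>2^{-I}$.

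The algorithm chooses its cells according to $\mu$. Under this choice, let $\theta_k$ be the probability that the cell is good and $2^{-k}<h(\mathscr C)\le2^{1-k}$. By (17),
$$\frac12\le\frac1p\sum_{k=1}^I2^{1-k}\theta_k.\tag{18}$$
Call a cluster *successful* if it satisfies the conclusions of Proposition V.3. A cluster of size $K_k$ in a good cell with $h>2^{-k}$ is successful with probability at least $1/2$. By independence, (3) and (18), the probability that a round has no successful cluster is at most
$$\prod_{k=1}^I(1-\theta_k/2)^{N_k}\le\exp\Big(-\frac4p\sum_{k=1}^I2^{-k}\theta_k\Big)\le e^{-1}.$$
Thus some cluster is successful with probability at least $1-e^{-R}$.

In case (a), a successful cluster returns $\tilde U$, whose unique minimizer is $\boldsymbol\phi^*$. Since $L(\boldsymbol\phi^*)=\boldsymbol\phi^*$, Step 4 of the algorithm selects this point.

In case (b), let $U$ come from a successful cluster and put $\mathbf y=\boldsymbol\phi^P-\tilde{\boldsymbol\phi}$. The first-order conditions on $\mathscr B$ give $\nabla\tilde U(\tilde{\boldsymbol\phi})'\mathbf y\ge0$ and $\nabla U(\boldsymbol\phi^P)'\mathbf y\le0$. Therefore
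$$\lambda\|\mathbf y\|^2\le\big(\nabla\tilde U(\boldsymbol\phi^P)-\nabla\tilde U(\tilde{\boldsymbol\phi})\big)'\mathbf y\le\big(\nabla\tilde U(\boldsymbol\phi^P)-\nabla U(\boldsymbol\phi^P)\big)'\mathbf y.$$
Now (13) and $2^j\le p^{-\gamma}$ give $\|\mathbf y\|\le\tau$. Under the condition on the basin, $L(\boldsymbol\phi^P)=\boldsymbol\phi^*$.

For (c), note that $K_1\ge D$. With positive probability, the first cluster of a round has depth zero and its set of local minima consists exactly of the $D$ given points. Then $\tilde U$ has zero cost, so every optimal $U$ agrees with it at these points, and $U=\tilde U$. The rounds are independent, and the claim follows. ■

Part (c) is the counterpart of [1, Theorem V.2] on boxes, without differentiability. Its condition on the $D$ points is implicit in the interpolation step of [1, Proposition V.1]. Part (b) allows both departures from an ideal funnel mentioned after that theorem: inexact contact and a displaced minimizer.

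Proposition V.3 also gives a rate for independent starting points when $\mathscr B$ itself is good. For an exact funnel, a single fit is then correct with probability at least $1-\kappa D/(pK)$. By (5), $\mathscr B$ is good whenever $p\ge e^{-\pi w_0^2}$ and $r\le\rho_1\sqrt p$.

## VI. Lower bounds

In this section $d=2$, $\mathscr U$ is the family of convex quadratics, and $D=(n+1)(n+2)/2$. We allow any randomized, adaptive algorithm with measurable decision rules and unlimited computation. It makes at most $K$ calls, and a call at $\mathbf x$ returns $f(\mathbf x)$, $L(\mathbf x)$ and $f(L(\mathbf x))$. The algorithm succeeds if its output is $\boldsymbol\phi^*$.

**Theorem VI.1** *Fix $n$, $K$, such an algorithm, $p\in(0,1]$ and $\beta>0$.*

(a) *For every $r>0$ there is a continuous exact funnel satisfying Assumptions B and C with parameters $p$ and $r$, on which the algorithm succeeds with probability at most $pK/D+\beta$.*

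(b) *There is a continuous exact funnel satisfying Assumptions B and C with parameters $p$ and $r=p$, on which it succeeds with probability at most $\beta$.*

*Proof:* We construct a random landscape and bound the average probability of success. The grid size $m$ and a set $\mathscr T\subseteq\mathscr G$ containing at least a fraction $p$ of the grid are specified at the end.

*The landscape.* Fix $\mathbf z^0\in\mathscr G$. Independently of $\mathscr T$, draw
$$\tilde U(\boldsymbol\phi)=v_*+(\boldsymbol\phi-\boldsymbol\phi^*)'\mathbf Q(\boldsymbol\phi-\boldsymbol\phi^*).$$
Here $(\mathbf Q,\boldsymbol\phi^*,v_*)$ is uniform on a bounded open set on which $\mathbf Q$ is symmetric positive definite and $\|\boldsymbol\phi^*-\mathbf z^0-\mathbf e_1/(4m)\|<1/(16m)$. Both $\boldsymbol\phi^*$ and the coefficient vector of $\tilde U$ have densities.

Choose a constant $V_0$ exceeding all possible values of $\tilde U$ on $\mathscr B$, and let $V=V_0+1$. Let $(f_0,L_0)$ be the landscape (1) with $v=\tilde U$ on $\mathscr T$ and $v=V_0$ elsewhere. For $0<\eta<1/(16m)$ put
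$$f(\mathbf x)=\min\big\{f_0(\mathbf x),\ v_*+(V-v_*)\|\mathbf x-\boldsymbol\phi^*\|/\eta\big\}.$$
Let $L=\boldsymbol\phi^*$ on the open ball of radius $\eta$ about $\boldsymbol\phi^*$, and let $L=L_0$ elsewhere.

The closure of this ball lies inside the cube of $\mathbf z^0$ and does not contain $\mathbf z^0$. Outside the ball, $f=f_0$. Since $f_0>v_*$, the point $\boldsymbol\phi^*$ is the unique global minimizer of $f$. The funnel is exact, and its contact set includes all cubes centered in $\mathscr T$. Assumption C holds with $r=1/(2m)$, taking $L_0$ as the separable part and $\mathbf u=\boldsymbol\phi^*-\mathbf z^0$ on the ball.

*A reference run.* We may assume that exactly $K$ calls are made. Run the algorithm on $(f_0,L_0)$. Let $\mathbf x^1,\dots,\mathbf x^K$ be its queries and $\mathbf x^{K+1}$ its output. Put
$$\mathscr T_K=\mathscr T\cap\{L_0(\mathbf x^1),\dots,L_0(\mathbf x^K)\},$$
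and let $\mathscr E$ be the event that some nonconstant polynomial in $\mathscr P$ vanishes on $\mathscr T_K$. We claim that
$$\mathbf P\big[\mathscr E\text{ occurs and }\mathbf x^t=\boldsymbol\phi^*\text{ for some }t\le K+1\big]=0.\tag{19}$$

Condition on $\mathscr T$ and on the internal randomness of the algorithm. There are finitely many possible sequences $L_0(\mathbf x^1),\dots,L_0(\mathbf x^K)$. Fix one for which $\mathscr E$ occurs, a corresponding nonconstant $q$, and an index $t$. If $\tilde U$ produces this sequence, then any admissible $\tilde U+sq$ produces the same answers at every call, and hence the same $\mathbf x^t$. If $\mathbf x^t$ minimizes both quadratics and $s\ne0$, then $\nabla q(\mathbf x^t)=\mathbf 0$.

Consider the set of $\tilde U$ that produce this sequence and satisfy $\mathbf x^t=\boldsymbol\phi^*$ and $\nabla q(\boldsymbol\phi^*)\ne\mathbf 0$. By the preceding observation, it meets each line parallel to $q$ at most once. It has probability zero by Fubini's theorem. The event $\nabla q(\boldsymbol\phi^*)=\mathbf 0$ also has probability zero, because $\boldsymbol\phi^*$ has a density. This proves (19).

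The run on $(f,L)$ agrees with the reference run until a query enters the ball. Success therefore implies either that $\mathscr E$ fails, or that $\mathscr E$ occurs and some $\mathbf x^t$ is within $\eta$ of $\boldsymbol\phi^*$. By (19), the probability of the second alternative tends to zero with $\eta$. For small $\eta$,
$$\mathbf P[\text{success}]\le1-\mathbf P[\mathscr E]+\beta/2.\tag{20}$$

*Part* (a). Let $\mathscr T$ be a uniformly random subset of size $\lceil pm^n\rceil$. Given the past, each newly visited grid point belongs to $\mathscr T$ with probability at most $\lceil pm^n\rceil/(m^n-K)$, which tends to $p$ as $m\to\infty$. The event $\mathscr E$ occurs whenever $|\mathscr T_K|<D$. By Markov's inequality,
$$1-\mathbf P[\mathscr E]\le\mathbf E|\mathscr T_K|/D\le pK/D+\beta/2$$
for large $m$. We also take $m$ large enough that $1/(2m)\le r$.

*Part* (b). Let $m=\lfloor1/p\rfloor$, and let $\mathscr T$ consist of the grid points with first coordinate $1/(2m)$. It contains a fraction $1/m\ge p$ of the grid, and $1/(2m)\le p$. The polynomial $\phi_1-1/(2m)$ vanishes on $\mathscr T$, so $\mathbf P[\mathscr E]=1$.

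In both parts, (20) bounds the average probability of success, and some landscape attains at most the average. ■

By part (a), a guarantee of success with probability $1/2$ requires $K\ge D/(2p)$. By part (b), Theorem V.4(a) cannot hold with any exponent $\gamma<1$, even for a different algorithm with a larger finite budget.

## VII. Conclusions

For exact quadratic funnels on a box with $r\le cp^\gamma$, the worst-case number of local searches needed to find the global minimum with constant probability is between $\Omega(n^2/p)$ and $O(n^2p^{-1}\log(2/p))$. The upper bound is attained by the underestimation program of SDU with clustered starting points. It does not depend on the number of local minima, on the heights of those above the funnel, or on the volume of the optimal basin.

We have not determined whether the logarithmic factor is necessary, or whether the exponent $\gamma$ can be lowered to one. Extending the guarantee to the rigid-body motion group, where docking problems are posed, also remains open.

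## References

[1] I. Ch. Paschalidis, Y. Shen, P. Vakili, and S. Vajda, "SDU: A semidefinite programming-based underestimation method for stochastic global optimization in protein docking," *IEEE Trans. Automat. Control*, vol. 52, no. 4, pp. 664–676, 2007.

[2] A. Phillips, J. Rosen, and K. Dill, "Convex global underestimation for molecular structure prediction," in *From Local to Global Optimization*, Kluwer, 2001, pp. 1–18.

[3] R. F. Marcia, J. C. Mitchell, and S. J. Wright, "Global optimization in protein docking using clustering, underestimation and semidefinite programming," *Optim. Methods Softw.*, vol. 22, no. 5, pp. 803–811, 2007.

[4] Y. Shen, I. Ch. Paschalidis, P. Vakili, and S. Vajda, "Protein docking by the underestimation of free energy funnels in the space of encounter complexes," *PLoS Comput. Biol.*, vol. 4, no. 10, 2008.

[5] F. Nan, M. Moghadasi, P. Vakili, S. Vajda, D. Kozakov, and I. Ch. Paschalidis, "A subspace semi-definite programming-based underestimation (SSDU) method for stochastic global optimization in protein docking," in *Proc. IEEE Conf. Decision and Control*, 2014.

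[6] M. Gheshlaghi Azar, E. L. Dyer, and K. P. Körding, "Convex relaxation regression: Black-box optimization of smooth functions by learning their convex envelopes," arXiv:1602.02191, 2016.

[7] G. Lauga, C. Molinari, and S. Vaiter, "Proximal basin hopping: Global optimization with guarantees," arXiv:2605.18364, 2026.

[8] S. Karmalkar, A. R. Klivans, and P. K. Kothari, "List-decodable linear regression," arXiv:1905.05679, 2019.

[9] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," arXiv:1905.04660, 2019.

[10] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," arXiv:2106.09689, 2021.

[11] M. Sudan, L. Trevisan, and S. Vadhan, "Pseudorandom generators without the XOR lemma," *J. Comput. System Sci.*, vol. 62, pp. 236–266, 2001.

[12] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$," arXiv:1503.09043, 2015.

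[13] X. Tolsa, "Mass transport and uniform rectifiability," *Geom. Funct. Anal.*, vol. 22, pp. 478–527, 2012.

[14] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, vol. 128, pp. 1–119, 2018.

[15] S. Hayakawa, H. Oberhauser, and T. Lyons, "Hypercontractivity meets random convex hulls: Analysis of randomized multivariate cubatures," *Proc. R. Soc. A*, vol. 479, 2023.

[16] O. Goldreich, "On multiple input problems in property testing," in *Proc. APPROX/RANDOM*, 2014.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[18] J. Bourgain, "On the distribution of polynomials on high dimensional convex sets," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1469, Springer, 1991, pp. 127–137.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

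[20] D. Haussler and E. Welzl, "$\epsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, pp. 127–151, 1987.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, pp. 929–965, 1989.
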